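\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Logarithmic Capacity Growth of Nondispersive Optical Fibers with a Bandlimited Transmitter and Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The waveform channel given by the stochastic nonlinear Schr\"odinger equation with zero dispersion and zero net loss is studied at high launch power $\cP$. The distributed amplifier noise has finite power and a fixed, arbitrary spectral density. The signal is not filtered inside the fiber. The receiver applies a fixed smooth filter of bandwidth $\cW$, samples at the Nyquist rate, and adds its own noise. It is shown that the capacity lies between $\frac{\cW}{16}\log\cP$ and $\frac{\cW}{2}\log\cP$, up to terms $o(\log\cP)$. The lower bound holds for peak-limited inputs confined to the band of the receiver. Spectral broadening therefore does not bound the capacity of this channel, although the fraction of the power that reaches the receiver tends to zero. Wherever the input envelope is sufficiently flat, the filtered output contains a burst of amplified noise, and data can be sent in the positions of these bursts. The proof rests on a bound for the correlation between two time samples of the exact equation. The exact pre-log is not determined.
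\end{abstract}

\begin{IEEEkeywords}
Information theory, optical fiber, nonlinear Schr\"odinger equation, spectral broadening, nonlinear Shannon limit.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} rates of conventional fiber-optic systems reach a maximum at a finite launch power \cite{mitra,essiambre}. Whether the capacity itself is bounded in the power, that is, whether there is a nonlinear Shannon limit, is a basic question for any model of the fiber \cite{secondini}. This paper answers it for the zero-dispersion waveform channel when the transmitter bandwidth, the noise spectrum and the receiver bandwidth are all fixed.

Without dispersion, each time sample of the field obeys its own stochastic differential equation in the distance variable. The law of one sample was found in \cite{mecozzi,turitsyn}. Turitsyn \emph{et al.} \cite{turitsyn} and Yousefi and Kschischang \cite{yk} showed that the resulting per-sample capacity grows like $\frac12\log\cP$. Sharper bounds are given in \cite{keykhosravi}, and a lower bound with the same pre-log for a sampled dispersive model is given in \cite{sefidgaran}. These results use the amplitude of the unfiltered field, which a receiver of fixed optical bandwidth cannot observe.

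For the waveform channel the evidence has pointed toward a limit. Tang's lower bound \cite{tang} tends to zero at high power. Yousefi and Kschischang \cite[Sec.~VIII]{yk} identified spectral broadening as the reason for the discrepancy. They argued that the spectral efficiency vanishes if the whole broadened pulse must be received.

The closest earlier work is that of Kramer \cite{kramer}, who posed the problem for a bandlimited receiver with thermal noise. To make it tractable, he modified the equation so that the noise, after removal of the nonlinear phase, is jointly Wiener at different times. For this modified model with fixed noise bandwidth, he showed that the received power scales at most as $\sqrt{\cP}$, and hence the capacity at most as $\frac{\cW}{2}\log\cP$. To our knowledge, no lower bound that tends to infinity with $\cP$ was known for a bandlimited receiver, in either the modified or the original model. Our main contribution is such a bound for the original equation.

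In Sec.~\ref{sec:model}, we define the channel and state the result, Theorem~\ref{thm:main}. For a fixed noise spectrum and a fixed receiver, the capacity pre-log per unit bandwidth lies between $1/16$ and $1/2$.

In Sec.~\ref{sec:two}, we bound the correlation between two time samples. The difficulty is that nearby samples are driven by almost the same noise. They nevertheless decorrelate, by the mechanism known as shear-induced chaos \cite{linyoung}. Our limiting diffusion is a two-point, undamped version of the cylinder model in \cite{elr}. Related large-shear limits are used to study Lyapunov exponents in \cite{baxendale,chemnitz}. As in the theory of passive scalars \cite{kraichnan}, second moments satisfy a closed equation in Fourier space. We reduce this equation to an integrated random walk.

In Sec.~\ref{sec:bursts}, we introduce a family of bandlimited inputs for which the differential model reduces to an algebraic one. To a bandlimited receiver, the output looks like a train of impulses. Their gains are large and random, while their positions are set by the transmitter.

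In Sec.~\ref{sec:bounds}, we prove the capacity bounds. The decoder adapts the annihilating filter of Prony's method, as used for impulse trains in \cite{vetterli}. The upper bound follows Kramer's received-power argument, with our correlation bound in place of his formula.

In Sec.~\ref{sec:spectral}, we relate the result to spectral efficiency and discuss the limits of the model.

\section{Notation}

Power, bandwidth, fiber length, block duration and capacity are written $\cP,\cW,\cL,\cT$ and $\cC$. Vectors are bold and matrices are sans serif. Logarithms are natural and $j=\sqrt{-1}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|Z\|_p=(\E|Z|^p)^{1/p}$.

Positive constants $c$ and $C$ may change from line to line. They may depend on the channel, on the pulse shape, and on fixed parameters such as $\eps$ and $p$. They never depend on the power, the data or the block length. We write $f\asymp g$ for $cg\le f\le Cg$.

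\section{Channel Model}\label{sec:model}

For each time $t$, the field $Q(z,t)$ solves the It\^o equation
\begin{equation}\label{eq:model}
dQ(z,t)=j\gamma|Q(z,t)|^2Q(z,t)\,dz+dB(z,t),\qquad Q(0,t)=x(t),\qquad 0\le z\le\cL .
\end{equation}
The accumulated amplifier noise $B$ is a centered, circularly symmetric Gaussian field with
\[
\E\,B(z,t)B^*(z',t')=\sigma^2\min(z,z')\,\rho(t-t'),\qquad
\rho(\tau)=\int\mathcal{S}(\nu)e^{j2\pi\nu\tau}d\nu ,
\]
where $\mathcal S$ is any probability density. A rectangular $\mathcal S$ gives the bandlimited noise of \cite{yk,kramer}. Integrals of random fields over $t$ are taken in mean square.

The function $\rho$ is continuous, equals one at the origin, and vanishes at infinity. We have $1-|\rho(\tau)|^2=\iint(1-\cos2\pi(\nu-\nu')\tau)\mathcal S(\nu)\mathcal S(\nu')\,d\nu\,d\nu'$. Keeping only $|\nu-\nu'|\le1/2$ gives
\begin{equation}\label{eq:rho}
1-|\rho(\tau)|\ge c\tau^2,\qquad|\tau|\le1 .
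\end{equation}

The receiver filter $h$ is a Schwartz function whose Fourier transform $\hat h(\nu)$ is nonzero exactly for $|\nu|<\cW/2$. In a block of duration $\cT$ the receiver observes
\begin{equation}\label{eq:rx}
Y_i=\int h(i/\cW-t)\,Q(\cL,t)\,dt+N_i,\qquad0\le i\le\cW\cT .
\end{equation}
The $N_i$ are i.i.d.\ circularly symmetric Gaussian variables of fixed positive variance, independent of everything else.

A rate $\mathcal R$ is achievable if there are codes with durations $\cT\to\infty$, at least $e^{\mathcal R\cT}$ codewords, and average error probability tending to zero. Codewords are waveforms on the whole real line, since a bandlimited waveform cannot be time-limited. We consider two capacities.
\begin{itemize}
\item For $\cC_{\rm pk}(\cP)$, each codeword has spectrum in $[-\cW/2,\cW/2]$ and satisfies $|x(t)|^2\le\cP$ for all $t$.
\item For $\cC_{\rm av}(\cP)$, each codeword is measurable and has energy at most $\cP\cT$ in every interval of length $\cT$. Its bandwidth is unrestricted.
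\end{itemize}
Clearly $\cC_{\rm pk}\le\cC_{\rm av}$.

\begin{theorem}\label{thm:main}
Fix $\gamma,\sigma,\cL,\cW>0$, the noise spectrum $\mathcal S$, and the receiver \eqref{eq:rx}. Then
\[
\frac1{16}\le\liminf_{\cP\to\infty}\frac{\cC_{\rm pk}(\cP)}{\cW\log\cP}
\le\limsup_{\cP\to\infty}\frac{\cC_{\rm av}(\cP)}{\cW\log\cP}\le\frac12 .
\]
\end{theorem}

\begin{remark}
The noise bandwidth may be much larger than $\cW$. The lower bound therefore does not come from signaling in a noise-free band.
\end{remark}

Rescaling $Q$ and $z$ changes $\cP$, $\cL$ and the variance of $N_i$ by constant factors. We may thus take $\gamma=1$ and $\sigma^2=2$. For fixed $t$ with $x(t)\ne0$, write $Q=Re^{j\Theta}$. It\^o's formula gives the polar equations (cf.\ \cite[App.~A]{yk})
\begin{equation}\label{eq:polar}
dR=\frac{dz}{2R}+d\beta,\qquad d\Theta=R^2dz+\frac{d\tilde\beta}{R},\qquad
d\beta+j\,d\tilde\beta=e^{-j\Theta}dB ,
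\end{equation}
where $\beta$ and $\tilde\beta$ are independent standard Brownian motions. For any $x(t)$, the process $R$ has the law of the modulus of a planar Brownian motion. Hence
\begin{equation}\label{eq:tail}
\Pr\Big\{\sup_{z\le\cL}|R(z)-R(0)|\ge v\Big\}\le Ce^{-cv^2},\qquad v\ge0 .
\end{equation}

\section{Two-Sample Statistics}\label{sec:two}

A sample of amplitude $A$ has power of order $A^2$. The next theorem shows that the correlation between two samples is far smaller, even when their noises are almost identical.

\begin{theorem}\label{thm:two}
Let $\eps>0$ and $A\ge1$. Suppose that $r_i=|x(t_i)|\in[A,2A]$ for $i=1,2$, and that $|\rho(t_1-t_2)|\le1-A^{-5}$. Then
\[
\big|\E\,Q(\cL,t_1)Q^*(\cL,t_2)\big|\le\frac{CA^{1+\eps}}{(1+|r_1-r_2|)^3},
\]
where $C$ depends only on $\eps$ and $\cL$.
\end{theorem}

The proof occupies the next three subsections. We may assume that $\eps$ is small and $A$ is large. After multiplying the second sample and its noise by a constant of modulus one, the two noises have real correlation $\varrho\in[0,1-A^{-5}]$. Write $Q_i=R_ie^{j\Theta_i}$ and put
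\[
\theta=\Theta_1-\Theta_2,\qquad D=R_1^2-R_2^2,\qquad\Delta=|r_1-r_2|,\qquad a(\theta)=1-\varrho\cos\theta .
\]
The Brownian motions in \eqref{eq:polar} satisfy
\[
d\langle\beta_1,\beta_2\rangle=d\langle\tilde\beta_1,\tilde\beta_2\rangle=\varrho\cos\theta\,dz,\qquad
d\langle\beta_1,\tilde\beta_2\rangle=-d\langle\tilde\beta_1,\beta_2\rangle=\varrho\sin\theta\,dz .
\]
Hence $(R_1,R_2,\theta)$ has generator $D\partial_\theta+\mathcal D$, where, with $\partial_i=\partial/\partial R_i$,
\begin{align}\label{eq:gen}
\mathcal D={}&\tfrac12(\partial_1^2+\partial_2^2)+\varrho\cos\theta\,\partial_1\partial_2+\frac{\partial_1}{2R_1}+\frac{\partial_2}{2R_2}
-\varrho\sin\theta\Big(\frac{\partial_1}{R_2}+\frac{\partial_2}{R_1}\Big)\partial_\theta\nonumber\\
&+\Big(\frac{a(\theta)}{R_1R_2}+\frac{(R_1-R_2)^2}{2R_1^2R_2^2}\Big)\partial_\theta^2 .
\end{align}

\subsection{Samples with distinct amplitudes}

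When $\Delta$ is large, $\theta$ rotates quickly and can be averaged out.

\begin{lemma}\label{lem:far}
If $\Delta\ge A^\eps$, then $|\E\,Q_1(\cL)Q_2^*(\cL)|\le CA\Delta^{-3}$.
\end{lemma}

\begin{IEEEproof}
Use the coordinates $y_i=(R_i-r_i)/\Delta$ on the box $|y_i|\le1/4$. Call a function of $(y,\theta)$ \emph{regular} if it is $2\pi$-periodic in $\theta$ and if it and each of its derivatives are bounded on the box, uniformly in $A,r_1,r_2,\varrho$. Since $\Delta\le A$, the operator $\Delta^2\mathcal D$ has regular coefficients in these coordinates. The function $d=D/(A\Delta)$ and its reciprocal are also regular.

Put $\omega=A^{1/3}\Delta$ and $T=A^{2/3}(\cL-z)$. The backward operator is then
\[
\mathcal K=\partial_T-\omega d\,\partial_\theta-\omega^{-2}(\Delta^2\mathcal D).
\]
We construct an approximate solution of $\mathcal KF=0$ of the form
\[
F=F_0\,G,\qquad F_0=R_1R_2\exp\big(j\theta+j\omega Td-\bar\kappa T^3/3\big).
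\]
Here $\bar\kappa=2(R_1^2+R_2^2)/A^2\ge c$ is the mean over $\theta$ of $\kappa=\bar\kappa-4\varrho R_1R_2A^{-2}\cos\theta$. We have $\partial d/\partial y_1=2R_1/A$ and $\partial d/\partial y_2=-2R_2/A$. Thus the terms of $\omega^{-2}(\Delta^2\mathcal D)F$ in which two derivatives each bring down a factor $j\omega T$ sum to $-T^2\kappa F$. It follows that $\mathcal KF=F_0\,\mathcal MG$, where
\[
\mathcal M=\partial_T-\omega d\,\partial_\theta+T^2(\kappa-\bar\kappa)+T\omega^{-1}\mathcal E_1+\omega^{-2}\mathcal E_2 .
\]
The $\mathcal E_i$ are differential operators in $(y,\theta)$ whose coefficients are polynomials in $T$ with regular coefficients.

For regular $f$, say that the term $T^i\omega^{-l}f$ has \emph{order} $l$ and \emph{degree} $i+l$. Start with $G=1$. All terms of $\mathcal MG$ then have degree at least two. For $l=0,1,2$ in turn, make the following corrections.
\begin{enumerate}
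\item For each term $T^i\omega^{-l}f$ of $\mathcal MG$, subtract $T^{i+1}\omega^{-l}\bar f/(i+1)$ from $G$, where $\bar f$ is the mean of $f$ over $\theta$. This cancels the mean. The only new term of order $l$ is a multiple of $(\kappa-\bar\kappa)\bar f$, which has mean zero.
\item Each term $T^i\omega^{-l}f$ of $\mathcal MG$ now has mean zero, so $f=\partial_\theta\tilde f$ with $\tilde f$ regular. Add $T^i\omega^{-l-1}\tilde f/d$ to $G$. This cancels the term and creates only terms of order greater than $l$.
\end{enumerate}
Each correction has degree one more than the term it treats, and $\mathcal M$ lowers degrees by at most one. All corrections therefore have degree at least three. After these finitely many steps,
\[
|G|\le C(1+T)^C,\qquad|\mathcal MG|\le C\omega^{-3}(1+T)^C,\qquad G|_{T=0}=1+O(\omega^{-3}).
\]

Apply It\^o's formula to $F$ until $z=\cL$ or the first exit from the box. Since $|F_0|\le CA^2e^{-cT^3}$, the drift contributes $O(A^2\omega^{-3})$, and the value at $z=0$ is smaller than any power of $A$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, so is the contribution of the exit event. If there is no exit, the final value is $Q_1(\cL)Q_2^*(\cL)+O(A^2\omega^{-3})$. As $A^2\omega^{-3}=A\Delta^{-3}\ge A^{-2}$, the lemma follows.
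\end{IEEEproof}

\subsection{A limiting diffusion and its Fourier modes}

When $\Delta$ is small, a rescaled version of $(D,\theta)$ is close to the diffusion
\begin{equation}\label{eq:flat}
d\theta=u\,dT,\qquad du=\sqrt{2(1-\varrho)}\,dW_0+2\sqrt\varrho\,\sin(\theta/2)\,dW_1 ,
\end{equation}
where $W_0,W_1$ are independent standard Brownian motions. Its generator is $\mathcal G=u\partial_\theta+a(\theta)\partial_u^2$. From now on let $F(T,u,\theta)=\E\,e^{j\theta_T}$, for the solution started at $(u,\theta)$. The coefficients of \eqref{eq:flat} have bounded derivatives of all orders. Hence $F$ is smooth, $\partial_TF=\mathcal GF$, and the second derivatives of $F$ in $(u,\theta)$ are bounded for $T\le1$, uniformly in $\varrho$.

\begin{lemma}\label{lem:decay}
Let $1\le p<3/2$. For all $\varrho\in[0,1)$, $T>0$ and integers $M\ge2$,
\[
\sup_{u,\theta}|F(T,u,\theta)|\le\varrho^M+C\Big(\frac{\log M}{T}\Big)^p ,
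\]
where $C$ depends only on $p$.
\end{lemma}

\begin{IEEEproof}
Fix the starting point and let $c_n(T,k)=\E\,e^{j(n\theta_T+ku_T)}$, so that $F=c_1(T,0)$. By It\^o's formula,
\[
\partial_Tc_n=n\,\partial_kc_n-k^2c_n+\tfrac12\varrho k^2(c_{n+1}+c_{n-1}).
\]
Put $H(s)=\int_0^s(k+ns')^2ds'$. Integration along characteristics gives
\begin{equation}\label{eq:duhamel}
c_n(T,k)=e^{-H(T)}c_n(0,k+nT)+\frac\varrho2\sum_\pm\int_0^TH'(s)e^{-H(s)}c_{n\pm1}(T-s,k+ns)\,ds .
\end{equation}

This recursion describes a Markov chain. Let $\xi_0,\xi_1,\dots$ be exponential variables of mean one and $\zeta_1,\zeta_2,\dots$ uniform signs, all independent. Starting from $(n_0,k_0)=(1,0)$, define the holding times $\tau_i$ and the next states by
\[
\int_0^{\tau_i}(k_i+n_is)^2ds=\xi_i,\qquad k_{i+1}=k_i+n_i\tau_i,\qquad n_{i+1}=n_i+\zeta_{i+1}.
\]
Iterating \eqref{eq:duhamel} $M$ times and using $|c_n|\le1$, we obtain
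\begin{equation}\label{eq:chain}
|c_1(T,0)|\le\varrho^M+\Pr\{\tau_0+\dots+\tau_{M-1}>T\}.
\end{equation}

The definition of $\tau_i$ gives $k_{i+1}^3-k_i^3=3n_i\xi_i$. Thus $k_i^3$ is an integrated random walk. For $i\ge1$,
\[
\frac{k_i^3}{3}=\xi_0+V_i,\qquad V_i=\sum_{l=1}^{i-1}\xi_l+\sum_{m=1}^{i-1}\zeta_m(\xi_m+\dots+\xi_{i-1}).
\]
Condition on $\xi_1,\dots,\xi_{i-1}$, and let $N$ of them be at least one. The coefficients of the corresponding signs $\zeta_m$ are at least one and differ pairwise by at least one. By Hal\'asz's inequality (Appendix~\ref{app:useful}), $V_i$ falls in any given unit interval with conditional probability at most $C(1+N)^{-3/2}$. Since $N$ is binomial with parameters $i-1$ and $1/e$, the unconditional probability is at most $Ci^{-3/2}$.

The variable $\xi_0$ is exponential and independent of $V_i$. Therefore $k_i^3/3$ has a density bounded by $Ci^{-3/2}$. Because $2p/3<1$, splitting the expectation at $|k_i|^3=i^{3/2}$ gives $\E|k_i|^{-2p}\le Ci^{-p}$. Next,
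\[
\xi_i=\tfrac13\tau_i(k_i^2+k_ik_{i+1}+k_{i+1}^2)\ge\tfrac14\tau_ik_i^2 ,
\]
and $\xi_i$ is independent of $k_i$. Hence $\|\tau_i\|_p\le C/i$ for $i\ge1$. Also $\tau_0=(3\xi_0)^{1/3}$. Minkowski's inequality gives $\|\tau_0+\dots+\tau_{M-1}\|_p\le C\log M$, and Markov's inequality in \eqref{eq:chain} completes the proof.
\end{IEEEproof}

Since $M$ enters the second term only through its logarithm, the lemma remains useful when $1-\varrho$ is a negative power of $A$. We also need a derivative bound that is uniform in $\varrho$. Define
\[
w(u,\theta)^2=\min\{1,\;a(\theta)+u^2\}.
\]

\begin{lemma}\label{lem:smooth}
For $\varrho\in[0,1)$ and $T\ge1$, every second partial derivative of $F$ in $(u,\theta)$ satisfies
\[
w(u,\theta)^2\,|\partial^2F(T,u,\theta)|\le C\sup|F(T-1,\cdot,\cdot)|,
\]
with an absolute constant $C$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

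\subsection{Samples with nearly equal amplitudes}

\begin{lemma}\label{lem:near}
If $\Delta\le A^\eps$, then $|\E\,Q_1(\cL)Q_2^*(\cL)|\le CA^{1+2\eps}$.
\end{lemma}

\begin{IEEEproof}
Let $\Omega=(4r_1r_2)^{1/3}\asymp A^{2/3}$, set $u=D/\Omega$, and measure distance by $\Omega z$. By \eqref{eq:gen}, the generator acts on functions of $(u,\theta)$ as
\[
\mathcal G+e_1\partial_u^2+e_2\partial_u\partial_\theta+e_3\partial_\theta^2,
\]
where
\[
e_1=\Big(\frac{R_1R_2}{r_1r_2}-1\Big)a+\frac{(R_1-R_2)^2}{2r_1r_2},\qquad
e_2=-\frac{2\varrho u\sin\theta}{\Omega R_1R_2},\qquad
e_3=\frac{a}{\Omega R_1R_2}+\frac{(R_1-R_2)^2}{2\Omega R_1^2R_2^2}.
\]
Stop the process when some $|R_i-r_i|$ reaches $A^\eps$. Until then, $|R_1-R_2|\le3A^\eps$ and $|u|\asymp A^{1/3}|R_1-R_2|$. Since $w\ge\min(1,|u|)$, this gives
\[
|R_1-R_2|\le CA^\eps w,\qquad|u|\le CA^{1/3+\eps}w .
\]
Moreover $\varrho^2\sin^2\theta\le2a\le4w^2$. Hence $|e_i|\le CA^{\eps-1}w^2$ for $i=1,2,3$.

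Take $M=\lceil A^6\rceil$ and $p=3/2-\eps$ in Lemma~\ref{lem:decay}. Then $\varrho^M\le e^{-A}$, and so
\[
\sup|F(T,\cdot,\cdot)|\le CA^\eps(1+T)^{-3/2},\qquad0\le T\le\Omega\cL .
\]
Apply It\^o's formula to $F(\Omega(\cL-z),u(z),\theta(z))$ along the stopped process. Only the terms containing $e_1,e_2,e_3$ contribute to the drift. By Lemma~\ref{lem:smooth} and \eqref{eq:tail},
\[
|\E\,e^{j\theta(\cL)}|\le CA^\eps\Omega^{-3/2}+CA^{\eps-1}\Big(1+\int_0^\infty\frac{A^\eps\,dT}{(1+T)^{3/2}}\Big)+Ce^{-cA^{2\eps}}\le CA^{2\eps-1}.
\]
Finally, $Q_1Q_2^*=R_1R_2e^{j\theta}$ and $\E|R_1(\cL)R_2(\cL)-r_1r_2|\le CA$.
\end{IEEEproof}

Lemmas~\ref{lem:far} and \ref{lem:near} give Theorem~\ref{thm:two} with $5\eps$ in place of $\eps$. As $\eps$ is arbitrary, the theorem is proved.

\subsection{Power at the output of a filter}

Let $J$ be a measurable subset of a unit interval, and suppose that $A\le|x|\le2A$ and $|f|\le1$ on $J$. By \eqref{eq:rho}, the pairs $t,t'\in J$ excluded by Theorem~\ref{thm:two} satisfy $|t-t'|\le CA^{-5/2}$. Their correlation is at most $CA^2$. Therefore
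\begin{equation}\label{eq:filter}
\E\Big|\int_Jf(t)Q(\cL,t)\,dt\Big|^2\le CA^{-1/2}+CA^{1+\eps}\iint_{J\times J}\frac{|f(t)|\,|f(t')|\,dt\,dt'}{\big(1+\big||x(t)|-|x(t')|\big|\big)^3}.
\end{equation}

\section{An Algebraic Model}\label{sec:bursts}

By \eqref{eq:filter}, a filter collects little power from times at which the input envelope changes quickly. We now choose inputs whose envelope is very flat at isolated, data-dependent times.

Choose the unit of time so that $\cW>2$. One real symbol will be sent per unit time. Let $\varphi$ be a real Schwartz function whose spectrum is a compact subset of $(-\cW/4,\cW/4)$, with $\varphi(0)=1$ and $\varphi(k)=0$ at the other integers. Such a Nyquist pulse exists because $\cW/4>1/2$. Write $\varphi_k(t)=\varphi(t-k)$. For data $s_k\in[-\delta,\delta]$, $k\in\mathbb Z$, transmit
\begin{equation}\label{eq:input}
x(t)=A\big(1+jg(t)^2\big),\qquad g(t)=\sin\pi t+\sum_ks_k\varphi_k(t),\qquad A=\tfrac12\sqrt{\cP}.
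\end{equation}
The spectrum of $x$ lies in $(-\cW/2,\cW/2)$, and
\[
|x(t)|^2=A^2\big(1+g(t)^4\big).
\]
The envelope thus has a quartic minimum at each zero of $g$.

The function $g$ is within $C\delta$ of $\sin\pi t$ in $C^2(\mathbb R)$. Let $I_m=[m-\frac12,m+\frac12)$. Fix $\delta\in(0,1)$, independently of $A$, so small that the following hold for all data.
\begin{itemize}
\item $A\le|x|\le2A$, so the peak constraint is met.
\item $g$ has exactly one zero $t_m$ in $I_m$. It satisfies $|t_m-m|\le C\delta$, and $|g(t)|\asymp|t-t_m|$ on $I_m$.
\item $g$ has exactly one critical point $t_m^\pm$ near $m\pm\frac12$, and $|g'(t)|\asymp\min_\pm|t-t_m^\pm|$ on $I_m$.
\item For every $n$, the matrix $\mathsf H=(\varphi_k(t_m))_{m,k=1}^n$ satisfies $\|\mathsf H-\mathsf I\|\le1/2$.
\end{itemize}
The last property follows by bounding row and column sums, since $|\varphi_k(t_m)-\varphi_k(m)|\le C\delta(1+|m-k|)^{-2}$.

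Define the \emph{burst gains}
\[
U_m=\int_{I_m}Q(\cL,t)\,dt .
\]
The next two lemmas show that a smooth filter sees $Q(\cL,\cdot)$ as a train of impulses with gains $U_m$ at the times $t_m$, and that these gains are much larger than the error. In both lemmas the data are fixed and the bounds are uniform in them.

\subsection{Localization of the bursts}

\begin{lemma}\label{lem:local}
Let $\eps>0$ and $A\ge2$. If $|f(t)|\le|t-t_m|$ on $I_m$, then
\[
\E\Big|\int_{I_m}f(t)Q(\cL,t)\,dt\Big|^2\le CA^\eps .
\]
\end{lemma}

\begin{IEEEproof}
Let $\mu$ be the image of the measure $|t-t_m|\,dt$ on $I_m$ under the map $y=g(t)^4$. This map has at most four monotone pieces. Since $g^2+|g'|\ge c$, the density contributed by each piece is
\[
\frac{|t-t_m|}{4|g|^3|g'|}\le C\Big(\frac1{g^2}+\frac1{|g'|}\Big)\le C\Big(y^{-1/2}+\sum_\pm|y-y_\pm|^{-1/2}\Big).
\]
Here $y_\pm=g(t_m^\pm)^4$, and we used $|y-y_\pm|\le C|t-t_m^\pm|^2$.

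Divide the range of $y$ into $O(A)$ bins of length $1/A$. A bin that is $l$ bins away from the nearest of $0,y_+,y_-$ has mass at most $C(A(1+l))^{-1/2}$. The squared masses therefore sum to at most $CA^{-1}\log A$. Also
\[
\big||x(t)|-|x(t')|\big|\ge\tfrac14A\,|g(t)^4-g(t')^4| .
\]
By the Cauchy--Schwarz inequality and the summability of $(1+|l|)^{-3}$, the double integral in \eqref{eq:filter} is at most $CA^{-1}\log A$. Now apply \eqref{eq:filter} with $\eps/2$.
\end{IEEEproof}

\subsection{Size of the bursts}

To bound $|U_m|$ from below, it is enough to consider the noise added in a short final section of the fiber. This noise is parametrically amplified by the signal.

\begin{lemma}\label{lem:burst}
For $0<\eps<1/8$, we have $\Pr\{|U_m|<A^{1/4-2\eps}\}\to0$ as $A\to\infty$.
\end{lemma}

\begin{IEEEproof}
Let $\ell=A^{-1-\eps}$ and $z_0=\cL-\ell$. Let $\mathcal F$ be the $\sigma$-field generated by the noise up to distance $z_0$, at all times. For fixed $t$, put
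\[
r=R(z_0),\qquad\alpha=\Theta(z_0)+r^2\ell,\qquad\psi(z)=\Theta(z)-\Theta(z_0)-r^2(z-z_0).
\]

We first linearize the final section. By \eqref{eq:tail}, $R$ stays in $[A/2,3A]$ except with probability $Ce^{-cA^2}$. All explicit terms in \eqref{eq:lin} below have polynomially bounded moments, so this event contributes $o(1)$ to the error in $L^1$. We may therefore stop \eqref{eq:polar} on leaving that interval. From $d(R^2)=2\,dz+2R\,d\beta$ and the Burkholder inequalities, in every $L^p$ and for $z\in[z_0,\cL]$,
\[
R(z)-r=O(\ell^{1/2}),\qquad
\psi(z)=2r\int_{z_0}^z(z-z')\,d\beta(z')+O(A^{-3/2})=O(A^{-1/2}).
\]
Write $v=\cL-z$. Expanding $Q(\cL)=R(\cL)e^{j\alpha}e^{j\psi(\cL)}$ gives
\[
Q(\cL)=e^{j\alpha}\Big(r+2jr^2\int_{z_0}^{\cL}v\,d\beta\Big)+O(1).
\]
Here $d\beta=\Re(e^{-j\alpha+jr^2v-j\psi}dB)$. Dropping $\psi$ from this expression costs $O(A^2\ell^{3/2}A^{-1/2})=O(1)$. Thus, with an error bounded in $L^1$ uniformly in $t$,
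\begin{equation}\label{eq:lin}
Q(\cL,t)=re^{j\alpha}+jr^2\int_{z_0}^{\cL}ve^{jr^2v}dB(z,t)+jr^2e^{2j\alpha}\int_{z_0}^{\cL}ve^{-jr^2v}dB^*(z,t)+O(1).
\end{equation}
Both $r=r(t)$ and $\alpha=\alpha(t)$ are $\mathcal F$-measurable. Integrating over $I_m$ gives
\[
U_m=U_m^0+\Gamma+O(1),
\]
where $U_m^0$ is $\mathcal F$-measurable and $\Gamma$ is, given $\mathcal F$, a centered Gaussian vector in $\mathbb C=\mathbb R^2$.

We bound the conditional variance of $\Gamma$ by correlating it with a test variable. Fix a smooth $\chi\ge0$, not identically zero, with compact support in $(0,1)$. Set
\[
\Xi=\int_{z_0}^{\cL}\chi(v/\ell)e^{jA^2v}dB(z,t_m),\qquad\Psi(y)=\int_0^1v\chi(v)e^{jyv}dv .
\]
Then $\Xi$ is independent of $\mathcal F$ and $\E|\Xi|^2\asymp\ell$. By circular symmetry, the $dB^*$ term in \eqref{eq:lin} does not contribute to $\E[\Gamma\,\Xi^*|\mathcal F]$. Hence
\begin{equation}\label{eq:cov}
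\E[\Gamma\,\Xi^*\mid\mathcal F]=2j\ell^2A^2\int_{I_m}\rho(t-t_m)\frac{r(t)^2}{A^2}\,\Psi\big(\ell(r(t)^2-A^2)\big)\,dt .
\end{equation}

Put $\lambda=\ell A^2=A^{1-\eps}$. By \eqref{eq:tail}, in every $L^p$,
\[
\ell(r^2-A^2)=\lambda g^4+O(A^{-\eps}),\qquad r^2/A^2=1+g^4+O(A^{-1}).
\]
Since $\Psi$ is a Schwartz function, $|\Psi(y+y')-\Psi(y)|\le C|y'|(1+|y'|)/(1+|y|)$. Also $\int_{I_m}(1+\lambda g^4)^{-1}dt\le C\lambda^{-1/4}$. The integral in \eqref{eq:cov} therefore equals
\[
\int_{I_m}\rho(t-t_m)(1+g^4)\Psi(\lambda g^4)\,dt+O(A^{-\eps}\lambda^{-1/4})
\]
in $L^1$. Substitute $t=t_m+\lambda^{-1/4}y/|g'(t_m)|$. By dominated convergence and the uniform $C^2$ bound on $g$, the last integral is
\[
\frac{\lambda^{-1/4}}{|g'(t_m)|}\Big(\int_{\mathbb R}\Psi(y^4)\,dy+o(1)\Big).
\]
A rotation of the contour gives $\int_{\mathbb R}e^{jvy^4}dy=e^{j\pi/8}v^{-1/4}\int_{\mathbb R}e^{-y^4}dy$, with uniform convergence for $v$ in the support of $\chi$. Consequently
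\[
\int_{\mathbb R}\Psi(y^4)\,dy=e^{j\pi/8}\int_{\mathbb R}e^{-y^4}dy\int_0^1v^{3/4}\chi(v)\,dv\ne0 .
\]

By the Cauchy--Schwarz inequality, with probability tending to one,
\[
\E[|\Gamma|^2\mid\mathcal F]^{1/2}\ge c\,\ell^{3/2}A^2\lambda^{-1/4}=cA^{1/4-5\eps/4}.
\]
The real or the imaginary part of $\Gamma$ carries at least half of this variance. On this event, the conditional probability that $|U_m^0+\Gamma|\le2A^{1/4-2\eps}$ is thus at most $CA^{-3\eps/4}$. By Markov's inequality, the $O(1)$ error exceeds $A^{1/4-2\eps}$ with vanishing probability.
\end{IEEEproof}

\section{Bounds on the Capacity}\label{sec:bounds}

\subsection{Lower bound}

Fix $0<\eps<1/12$ and a large $A$, and let $\cT=n\to\infty$. Draw the codewords independently according to \eqref{eq:input}, with data $(S_k)_{k\in\mathbb Z}$ i.i.d.\ uniform on $[-\delta,\delta]$. Let $\mathbf S=(S_1,\dots,S_n)$ belong to the transmitted codeword. The decoder uses only the coordinates $1,\dots,n$ of each codeword, so the other coordinates may equally be regarded as the data of neighboring blocks.

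\subsubsection{The decoder}
The functions $\varphi_k\sin\pi t$ and $\varphi_k\varphi_l$ have their spectra in one compact subinterval $K$ of $(-\cW/2,\cW/2)$. Choose a Schwartz function $q$ with $\hat q(\nu)=1/(\cW\hat h(-\nu))$ on $K$. By Poisson summation, every Schwartz function $f$ with spectrum in $K$ satisfies
\[
f(t)=\sum_{i\in\mathbb Z}f[i]\,h(i/\cW-t),\qquad f[i]=(f*q)(i/\cW).
\]
The receiver can therefore estimate $\int f(t)Q(\cL,t)\,dt$ by
\[
\langle f\rangle=\sum_{0\le i\le\cW n}f[i]\,Y_i .
\]
It forms the vector $\mathbf b$ and the matrix $\mathsf M$ with entries
\[
b_k=\langle\varphi_k\sin\pi t\rangle,\qquad\mathsf M_{kl}=\langle\varphi_k\varphi_l\rangle,\qquad1\le k,l\le n .
\]
It then looks for a unique codeword whose data $\mathbf s\in\mathbb R^n$ satisfy
\begin{equation}\label{eq:test}
\|\mathbf b+\mathsf M\mathbf s\|\le\sqrt n\,A^\eps .
\end{equation}
In effect, the decoder multiplies the output by the candidate function $g$. The correct $g$ vanishes at every burst.

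\subsubsection{The transmitted codeword}
For $k,l\in\mathbb Z$ define
\[
Z_k=\int\varphi_k(t)g(t)Q(\cL,t)\,dt,\qquad
Z_{kl}=\sum_{m\in\mathbb Z}\int_{I_m}\big((\varphi_k\varphi_l)(t)-(\varphi_k\varphi_l)(t_m)\big)Q(\cL,t)\,dt .
\]
On $I_m$, the factor multiplying $Q$ in $Z_k$ is at most $C(1+|k-m|)^{-2}|t-t_m|$ in modulus. The factor in $Z_{kl}$ obeys the same bound multiplied by $(1+|k-l|)^{-2}$. Lemma~\ref{lem:local} and Minkowski's inequality give
\begin{equation}\label{eq:Z}
\E|Z_k|^2+\sum_{l\in\mathbb Z}\E|Z_{kl}|^2\le CA^\eps .
\end{equation}

With indices running from $1$ to $n$, write
\[
\mathbf b+\mathsf M\mathbf S=(Z_k)+\mathbf e,\qquad
\mathsf M=\mathsf H^{T}\mathsf U\mathsf H+(Z_{kl})+\mathsf N,\qquad\mathsf U=\operatorname{diag}(U_1,\dots,U_n).
\]
The remainders $\mathbf e$ and $\mathsf N$ each have two parts.

The first part comes from the receiver noise. The coefficients $f[i]$ used in row $k$ decay faster than any power of $|i/\cW-k|$, and for $\mathsf M_{kl}$ also faster than any power of $|k-l|$. The squared Euclidean or Frobenius norm of this part is thus at most $C\sum_{0\le i\le\cW n}|N_i|^2$. This is at most $Cn$ with probability tending to one.

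The second part comes from the samples, symbols and bursts outside the block. Since $\E|Q(\cL,t)|^2\le CA^2$, its $k$th entry or row has mean square at most $CA^2(1+\min(k,n-k))^{-2}$. Its total mean square is at most $CA^2$, independently of $n$.

The Gaussian field $B$ is mixing under time shifts, because its covariances vanish at infinity. The data are i.i.d.\ and independent of $B$, so the pair is mixing under the unit shift. Hence the sequence $(Z_k,\ \sum_l|Z_{kl}|^2,\ U_k)$ is stationary and ergodic. We apply the ergodic theorem with \eqref{eq:Z} and Lemma~\ref{lem:burst}. For every sufficiently large fixed $A$, the following hold with probability tending to one as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\mathbf S$ satisfies \eqref{eq:test};
\item[(b)] $\|\mathsf M-\mathsf H^T\mathsf U\mathsf H\|_F\le\sqrt n\,A^\eps$;
\item[(c)] $|U_m|\ge A^{1/4-2\eps}$ for all but at most $\eps n$ indices $m\in\{1,\dots,n\}$.
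\end{enumerate}

\subsubsection{The other codewords}
Assume (a)--(c), and view the matrices as real-linear maps from $\mathbb R^n$ to $\mathbb C^n$. By (b), at most $\eps n$ singular values of $\mathsf M-\mathsf H^T\mathsf U\mathsf H$ exceed $A^\eps/\sqrt\eps$. Consider the vectors $\mathbf v\in\mathbb R^n$ that are orthogonal to the corresponding right singular vectors and satisfy $(\mathsf H\mathbf v)_m=0$ at the exceptional indices in (c). They form a subspace of dimension at least $(1-2\eps)n$. Since $\|\mathsf H-\mathsf I\|\le1/2$ and $\eps<1/12$, on this subspace and for large $A$,
\[
\|\mathsf M\mathbf v\|\ge\big(\tfrac14A^{1/4-2\eps}-A^\eps/\sqrt\eps\,\big)\|\mathbf v\|\ge\tfrac18A^{1/4-2\eps}\|\mathbf v\| .
\]
So $\mathsf M$ has at least $(1-2\eps)n$ singular values that are at least $\frac18A^{1/4-2\eps}$.

If the data $\mathbf S'$ of another codeword satisfy \eqref{eq:test}, then $\mathbf v=\mathbf S'-\mathbf S$ lies in the ellipsoid
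\[
A^{-2\eps}\|\mathsf M\mathbf v\|^2+\|\mathbf v\|^2\le8n .
\]
A ball of radius $\sqrt{8n}$ in $\mathbb R^n$ has volume at most $C^n$. The ellipsoid therefore has volume at most
\[
C^nA^{-(1/4-3\eps)(1-2\eps)n}.
\]
The vector $\mathbf S'$ is independent of $(\mathbf S,\mathbf b,\mathsf M)$ and of the event (a)--(c), and its density is at most $(2\delta)^{-n}$. By the union bound, the error probability averaged over codebooks tends to zero at all rates below $(\frac14-3\eps)(1-2\eps)\log A-C$. Since $A=\frac12\sqrt\cP$, letting $\cP\to\infty$ and then $\eps\to0$ gives
\[
\liminf_{\cP\to\infty}\frac{\cC_{\rm pk}(\cP)}{\cW\log\cP}\ge\frac1{8\cW}.
\]
The left side does not depend on the unit of time, and this unit can be chosen to make $\cW$ arbitrarily close to $2$. This proves the lower bound in Theorem~\ref{thm:main}.

\subsection{Upper bound}

Let $x$ be any codeword allowed for $\cC_{\rm av}$, let $0<\eps<1$, and let $|f|\le1$. Split $I_m$ into the set where $|x|<1$ and the sets $J_l$ where $2^l\le|x|<2^{l+1}$, $l\ge0$. Applying \eqref{eq:filter} to each $J_l$, followed by the inequalities of Minkowski and Jensen, gives
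\[
\Big\|\int_{I_m}f(t)Q(\cL,t)\,dt\Big\|_2\le C+C\sum_{l\ge0}\big(2^{-l/4}+2^{l(1+\eps)/2}|J_l|\big)\le C\Big(1+\int_{I_m}|x|^2dt\Big)^{(1+\eps)/4}.
\]
Because $h$ decays rapidly, it follows that
\[
\E|Y_i|^2\le C\sum_m(1+|m-i/\cW|)^{-2}\Big(1+\int_{I_m}|x|^2dt\Big)^{(1+\eps)/2}.
\]
Average over $i$, and use concavity and the power constraint. For $\cT\ge1$,
\begin{equation}\label{eq:power}
\frac1{\cW\cT}\sum_{0\le i\le\cW\cT}\E|Y_i|^2\le C(1+\cP)^{(1+\eps)/2}.
\end{equation}
Given the message, the differential entropy of $(Y_i)$ is at least that of $(N_i)$. The Gaussian maximum-entropy bound and Fano's inequality now give
\[
\cC_{\rm av}(\cP)\le\frac{1+\eps}{2}\,\cW\log(1+\cP)+C .
\]
Since $\eps$ is arbitrary, the proof of Theorem~\ref{thm:main} is complete.

\section{Spectral Considerations}\label{sec:spectral}

Spectral broadening in \eqref{eq:model} cannot be avoided by waveform design. By \eqref{eq:power}, the received power is at most a fraction $O(\cP^{-1/2+\eps})$ of the power budget, for every input. Yet the code of Sec.~\ref{sec:bounds} achieves a rate proportional to $\log\cP$ using only what passes the filter.

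This is consistent with the argument in \cite[Sec.~VIII]{yk}, where the rate is divided by the bandwidth of the entire output. Theorem~\ref{thm:main} shows that the receiver does not need the entire output. Measured against the bandwidth of the transmitter and the receiver, the spectral efficiency is unbounded. The two normalizations answer different questions, since the discarded power would disturb any other users of the fiber.

The theorem concerns the mathematical channel \eqref{eq:model}--\eqref{eq:rx}. In this channel, dispersion and net loss vanish at all frequencies, the signal is not filtered inside the fiber, and the noise spectrum does not widen with $\cP$. As Kramer observed \cite{kramer}, such assumptions cease to describe a physical link once the signal spreads beyond the amplifier band. We make no claim about rates at practical powers. The result does imply that any proof of a finite nonlinear Shannon limit at zero dispersion must use some feature absent from this channel, such as in-line filtering, a growing noise bandwidth, or interference.

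\section{Conclusion}

For the nondispersive fiber with a fixed noise spectrum and a fixed, noisy, bandlimited receiver, the capacity has order $\log\cP$. This remains true when the input is peak-limited and confined to the band of the receiver. The information is carried by the positions of noise bursts, which the transmitter controls through the flat points of the envelope. The pre-log lies between $1/16$ and $1/2$, and its exact value remains open.

\appendices

\section{A Stochastic Calculus Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Fix the starting point $(u_0,\theta_0)$ and the number $w=w(u_0,\theta_0)\in(0,1]$. In this appendix, let $(x,y)=(\theta,u)/w$. Then \eqref{eq:flat} becomes
\[
dx=y\,dT,\qquad dy=b_0\,dW_0+b_1(x)\,dW_1,\qquad
b_0=\frac{\sqrt{2(1-\varrho)}}{w},\quad b_1(x)=\frac{2\sqrt\varrho}{w}\sin\frac{wx}{2}.
\]
Put $b(x)=b_0^2+b_1(x)^2=2a(wx)/w^2$. By the Markov property, it suffices to show that the second derivatives of $\E f(x_1,y_1)$ with respect to the starting point, evaluated at $(x_0,y_0)$, are at most $C\sup|f|$. We use the chain rule and the integration-by-parts formula of Appendix~\ref{app:useful}, and check its hypotheses with absolute constants.

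\subsection{Moments}

We have $b_0\le\sqrt2$, and all derivatives of $b_1$ of positive order are bounded by one. If $w=1$, then $|b_1|\le2$. If $w<1$, then $|y_0|\le1$ and $b(x_0)\le2$, and Gronwall's inequality bounds the moments of $(x_T-x_0,y_T)$ for $T\le1$. In both cases every moment of $b_1(x_T)$ is bounded on $[0,1]$.

The derivatives of $(x_T,y_T)$ with respect to the starting point, its Malliavin derivatives, and the mixed derivatives solve linear equations. The coefficients and sources of these equations are built from $b_0$, $b_1(x_T)$, the derivatives of $b_1$, and derivatives of lower order. By induction, all their moments are bounded uniformly in the parameters.

\subsection{Nondegeneracy}

The Jacobian $\mathsf J_T$ of the flow satisfies
\[
d\mathsf J=\begin{pmatrix}0&1\\0&0\end{pmatrix}\mathsf J\,dT+\begin{pmatrix}0&0\\b_1'(x)&0\end{pmatrix}\mathsf J\,dW_1,\qquad\mathsf J_0=\mathsf I,
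\]
and so $\det\mathsf J_T=1$. The Malliavin matrix of $(x_1,y_1)$ is $\mathsf J_1\mathsf C\mathsf J_1^{T}$, where
\[
\mathsf C=\int_0^1b(x_s)\,(\mathsf J_s^{-1}\mathbf e_2)(\mathsf J_s^{-1}\mathbf e_2)^{T}ds,\qquad\mathbf e_2=(0,1)^T .
\]
For a unit vector $\mathbf n=(n_1,n_2)^T$, let $v(s)$ be the first component of $\mathsf J_s(n_2,-n_1)^T$. The second component is $v'(s)$, and
\[
\mathbf n^T\mathsf C\,\mathbf n=\int_0^1b(x_s)v(s)^2ds .
\]

Let $0<\eta\le1$. Consider the event that $\|\mathsf J_s-\mathsf I\|\le1/10$ and $|y_s-y_0|\le1/10$ for all $s\le\eta$. By the moment bounds and the Burkholder inequalities, its complement has probability $O(\eta^p)$ for every $p$. We work on this event.

Since $v(0)^2+v'(0)^2=1$, either $|v|\ge1/2$ throughout $[0,\eta]$ or $|v'|\ge1/2$ throughout $[0,\eta]$. In both cases $|v|\ge\eta/16$ outside a subset of measure at most $\eta/4$.

We claim that $b(x_s)\ge c\eta^2$ outside a subset of $[0,\eta]$ of measure at most $\eta/2$. Suppose first that $|y_0|<1/2$. Then $w^2\le a(\theta_0)+u_0^2$ gives $b(x_0)\ge3/2$. Since $\sqrt b$ is $1$-Lipschitz and $|x_s-x_0|\le3/5$, we get $b(x_s)\ge1/4$ throughout.

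Suppose next that $|y_0|\ge1/2$. Then $\theta_s=wx_s$ is monotone, its speed varies by a factor of at most $3/2$, and it covers an interval of length at least $2w\eta/5$. For a small absolute $c_1$, it therefore spends at most half of the time within $c_1w\eta$ of $2\pi\mathbb Z$. At the other times, $a(\theta)\ge(1-\cos\theta)/2$ gives $b(x_s)\ge c\eta^2$. This proves the claim.

It follows that $\mathbf n^T\mathsf C\,\mathbf n\ge c\eta^5$ for all unit vectors $\mathbf n$ at once, except with probability $O(\eta^p)$. Hence every moment of $(\det\mathsf C)^{-1}$ is bounded uniformly in the parameters. As $\det\mathsf J_1=1$, the same holds for the Malliavin matrix, and the lemma follows.

\section{Useful Inequalities}\label{app:useful}

\emph{Hal\'asz's inequality} \cite{halasz}. Let $a_1,\dots,a_N$ be real numbers with $|a_m|\ge1$ and $|a_m-a_{m'}|\ge1$ for $m\ne m'$. Let $\zeta_1,\dots,\zeta_N$ be independent uniform signs. There is an absolute constant $C$ such that, for every interval $I$ of length one,
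\[
\Pr\Big\{\sum_{m=1}^N\zeta_ma_m\in I\Big\}\le CN^{-3/2}.
\]

\emph{Malliavin integration by parts} \cite[Prop.~2.1.4]{nualart}. Let the random vector $\mathbf Z$ and the random variable $G$ be smooth in the sense of Malliavin. Let $\Sigma$ be the Malliavin matrix of $\mathbf Z$, and suppose that $(\det\Sigma)^{-1}$ has moments of all orders. For every multi-index $\alpha$ and every smooth $f$ that is bounded together with its derivatives,
\[
\big|\E[(\partial^\alpha f)(\mathbf Z)\,G]\big|\le C\sup|f| .
\]
The constant $C$ is bounded in terms of $\alpha$ and finitely many moments of $(\det\Sigma)^{-1}$, of $G$, and of the Malliavin derivatives of positive order of $\mathbf Z$ and $G$.

\begin{thebibliography}{99}

\bibitem{mitra} P.~P. Mitra and J.~B. Stark, ``Nonlinear limits to the information capacity of optical fibre communications,'' \emph{Nature}, vol.~411, pp.~1027--1030, 2001.

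\bibitem{essiambre} R.-J. Essiambre, G.~Kramer, P.~J. Winzer, G.~J. Foschini, and B.~Goebel, ``Capacity limits of optical fiber networks,'' \emph{J. Lightw. Technol.}, vol.~28, no.~4, 2010.

\bibitem{secondini} M.~Secondini and E.~Forestieri, ``Scope and limitations of the nonlinear Shannon limit,'' \emph{J. Lightw. Technol.}, vol.~35, no.~4, 2017.

\bibitem{mecozzi} A.~Mecozzi, ``Limits to long-haul coherent transmission set by the Kerr nonlinearity and noise of the in-line amplifiers,'' \emph{J. Lightw. Technol.}, vol.~12, no.~11, 1994.

\bibitem{turitsyn} K.~S. Turitsyn, S.~A. Derevyanko, I.~V. Yurkevich, and S.~K. Turitsyn, ``Information capacity of optical fiber channels with zero average dispersion,'' \emph{Phys. Rev. Lett.}, vol.~91, 203901, 2003.

\bibitem{yk} M.~I. Yousefi and F.~R. Kschischang, ``On the per-sample capacity of nondispersive optical fibers,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011; arXiv:1410.1924.

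\bibitem{keykhosravi} K.~Keykhosravi, G.~Durisi, and E.~Agrell, ``Bounds on the per-sample capacity of zero-dispersion simplified fiber-optical channel models,'' arXiv:1708.03102.

\bibitem{sefidgaran} M.~Sefidgaran and M.~Yousefi, ``Lower bound on the capacity of the continuous-space SSFM model of optical fiber,'' arXiv:2011.11341.

\bibitem{tang} J.~Tang, ``The Shannon channel capacity of dispersion-free nonlinear optical fiber transmission,'' \emph{J. Lightw. Technol.}, vol.~19, no.~8, 2001.

\bibitem{kramer} G.~Kramer, ``Autocorrelation function for dispersion-free fiber channels with distributed amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~7, 2018; arXiv:1705.00454.

\bibitem{linyoung} K.~K. Lin and L.-S. Young, ``Shear-induced chaos,'' \emph{Nonlinearity}, vol.~21, 2008; arXiv:0705.3294.

\bibitem{elr} M.~Engel, J.~S.~W. Lamb, and M.~Rasmussen, ``Bifurcation analysis of a stochastically driven limit cycle,'' \emph{Commun. Math. Phys.}, vol.~365, 2019; arXiv:1606.01137.

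\bibitem{baxendale} P.~H. Baxendale and L.~Goukasian, ``Lyapunov exponents for small random perturbations of Hamiltonian systems,'' \emph{Ann. Probab.}, vol.~30, pp.~101--134, 2002.

\bibitem{chemnitz} D.~Chemnitz and M.~Engel, ``Positive Lyapunov exponent in the Hopf normal form with additive noise,'' arXiv:2212.06547.

\bibitem{kraichnan} R.~H. Kraichnan, ``Small-scale structure of a scalar field convected by turbulence,'' \emph{Phys. Fluids}, vol.~11, pp.~945--953, 1968.

\bibitem{vetterli} M.~Vetterli, P.~Marziliano, and T.~Blu, ``Sampling signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~50, no.~6, 2002.

\bibitem{halasz} G.~Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol.~8, pp.~197--211, 1977.

\bibitem{nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd~ed. Berlin: Springer, 2006.

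\end{thebibliography}

\end{document}
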